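# Strong convergence to common solutions in Hilbert spaces when a constant fraction of the evaluations is arbitrarily wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a point that is a fixed point of a Lipschitz pseudocontraction, a solution of a Lipschitz monotone variational inequality, and a zero of the sum of a Lipschitz monotone mapping and a maximal monotone operator. Such a point is assumed to exist, and Lipschitz bounds are known. An adversary may replace answers to queries by arbitrary vectors; the other answers are exact. Suppose that each query evaluates all three problems and that the upper density of wrong answers is at most a known $\rho<1/2$. We construct an iteration that converges strongly to the nearest common solution, with residual $O(n^{-1/2})$ after $n$ queries. If $\rho$ is unknown, only an arbitrarily slowly growing factor is lost. No deterministic method improves the threshold $1/2$ or, in infinite dimensions, the worst-case rate. If the three problems are queried separately, the same rate holds for $\rho<1/4$, while for $\rho>1/3$ no deterministic method has a polynomial worst-case rate in infinite dimensions.

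**MSC:** 47H05; 47H09; 47J25; 65K15; 68Q25

**Keywords:** fixed point; monotone operator; variational inequality; zero point; adversarial fault; oracle complexity

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $\mathrm{Proj}_C$ and normal cone $N_C$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $-Ax\in N_Cx$. A mapping $S:C\to C$, with fixed point set $F(S)$, is a *pseudocontraction* if $I-S$ is monotone. Nonexpansive mappings are Lipschitz pseudocontractions, and inverse-strongly monotone mappings are monotone and Lipschitz.

Let $B:C\to H$, and let $M$ be maximal monotone with domain $D(M)\subset C$. Gu and Lu [1, Theorem 2.1] studied the set

$$\mathcal F=F(S)\cap\mathrm{VI}(C,A)\cap(B+M)^{-1}(0).$$

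They assumed that $S$ is nonexpansive, $A$ is monotone and Lipschitz, $B$ is inverse-strongly monotone and $\mathcal F\neq\emptyset$. They proved that a shrinking projection scheme, in the sense of [2], converges strongly to $\mathrm{Proj}_{\mathcal F}x_1$. Strict pseudocontractions are treated in [3]. For a single Lipschitz monotone inclusion, anchored methods attain the residual rate $O(1/n)$ [4–7], which is optimal [8].

These results assume exact evaluations. For a shrinking scheme this is essential, since one wrong half-space can exclude $\mathcal F$ for ever. The classical error theory allows summable errors [9]. Nonsummable errors in the projection step give bounds in terms of the size of the errors [10, 11]. Randomly occurring faults in contraction iterations are studied in [12], and [13] treats distributed variational inequalities in which most workers are honest at every step. We know of no convergence rate for the present problem when an adversary controls a fixed proportion of the answers and may spend it in bursts. This is the error model of searching with lies [14]. Voting restores convergence if each evaluation is repeated in a block much longer than the whole past, but then $n$ queries yield only $O(\log n)$ steps.

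In this paper we obtain the conclusion of [1], by a different iteration and under weaker assumptions on $S$ and $B$, with the sharp proportion of wrong answers and at the optimal rate. The main observation concerns the fast extragradient method of Lee and Kim [5], in the composite form of [6]. Its analysis needs only inequalities between *pairs* of answers, which can be tested, and *one* correct final answer. Wrong answers that pass the tests do no harm. A pair that fails a test contains a wrong answer and is cancelled. Cancelling pairs is the idea of the Boyer–Moore majority algorithm [15], and backtracking after a failed test appears in [16]. We also use a product space [17] and Tikhonov regularization [18, Chapter 23].

We now describe the setting. Let $S$ be a Lipschitz pseudocontraction and let $A,B$ be monotone and Lipschitz. Choose $r\in(0,1]$ such that $r(I-S)$, $rA$ and $rB$ are $\frac12$-Lipschitz, and put

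$$(G_1,M_1)=(r(I-S),N_C),\quad (G_2,M_2)=(rA,N_C),\quad (G_3,M_3)=(rB,rM).\tag{1.1}$$

Since $\mathrm{Proj}_C(I-G_1)=(1-r)I+rS$, the set $\mathcal F$ consists of the common solutions of $0\in G_ix+M_ix$, $i=1,\dots,\nu$, with $\nu=3$. We use only the following properties, for an arbitrary $\nu\ge1$.

**(H)** Each $G_i:C\to H$ is monotone and $\frac12$-Lipschitz, each $M_i$ is maximal monotone with $D(M_i)\subset C$, and the common solution set $\mathcal F$ is nonempty.

With $J_i=(I+M_i)^{-1}$, define the *residual*

$$\mathcal R(x)=\frac1\nu\sum_{i=1}^\nu\|x-J_i(x-G_ix)\|,\qquad x\in C.$$

It vanishes exactly on $\mathcal F$. Each summand is $2$-Lipschitz, because $I-J_i(I-G_i)=(I-J_i)(I-G_i)+G_i$.

A *request* for problem $i$ is either a point $y\in C$, with correct reply $G_iy$, or a point $z\in H$, with correct reply $(J_iz,G_iJ_iz)$. The projection $\mathrm{Proj}_C$ is available exactly. The problems are divided among $m$ *oracles*, and a *query* to an oracle contains one request for each of its problems. For (1.1) we speak of *joint queries* if $m=1$ and *separate queries* if $m=3$. A joint query needs no more evaluations than one iteration of [1].

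An answer is *faulty* if it differs from the correct one. Faulty answers are arbitrary and may be chosen with full knowledge of the method. We write $\varphi(n)$ for the number of faulty answers among the first $n$.

Give $H^\nu$ the inner product $\frac1\nu\sum_i\langle x^i,y^i\rangle$. For $\mathbf x=(x^i)$, let $\bar x$ be the mean of the components and $\Pi\mathbf x=(\bar x,\dots,\bar x)$. Fix $x_1\in C$ and set

$$\mathbf a=(x_1,\dots,x_1),\qquad \mathbf T\mathbf x=\prod_i(G_i+M_i)x^i+\tfrac14(I-\Pi)\mathbf x.$$

The first lemma collects standard facts.

**Lemma 1.1** *Assume* (H). *Then $\mathcal F$ is closed and convex. Put $x^*=\mathrm{Proj}_{\mathcal F}x_1$, $\mathbf x^*=(x^*,\dots,x^*)$ and $D=\|x_1-x^*\|$.*

(a) *For $\mu>0$, the operator $\mathbf T+\mu(I-\mathbf a)$ has a unique zero $\mathbf x_\mu$. It lies in the ball with diameter $[\mathbf a,\mathbf x^*]$, and $\mathbf x_\mu\to\mathbf x^*$ as $\mu\to0$.*

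(b) *If $\mathbf w\in\mathbf T\mathbf x$, then*

$$\mathcal R(\bar x)\le\|\mathbf w\|+\tfrac94\|(I-\Pi)\mathbf x\|\le\|\mathbf w\|+\tfrac92\sqrt{\|\mathbf w\|\,\|\mathbf x-\mathbf x^*\|}.$$

*Proof* The single-valued part of $\mathbf T+\mu(I-\mathbf a)$ is strongly monotone and Lipschitz on $C^\nu$. Its forward–backward mapping with a small step is therefore a contraction of $C^\nu$, which gives $\mathbf x_\mu$. The argument works for every $\mathbf a\in H^\nu$, so $\mathbf T$ is maximal monotone by Minty's theorem.

For $\mathbf w\in\mathbf T\mathbf x$ and $\mathbf s=(s,\dots,s)$ with $s\in\mathcal F$, monotonicity gives

$$\langle\mathbf w,\mathbf x-\mathbf s\rangle\ge\tfrac14\|(I-\Pi)\mathbf x\|^2.\tag{1.2}$$

Hence $\mathbf T^{-1}(0)$ is the diagonal copy of $\mathcal F$, and $\mathcal F$ is closed and convex. Also $\langle\mathbf a-\mathbf x_\mu,\mathbf x_\mu-\mathbf x^*\rangle\ge0$, which is the assertion about the ball. By maximality, every weak cluster point of $\mathbf x_\mu$ as $\mu\to0$ is a zero of $\mathbf T$. It is within $D$ of $\mathbf a$, so it equals $\mathbf x^*$. Since $\|\mathbf x_\mu-\mathbf a\|\le D$, the convergence is strong.

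For (b), put $\mathbf b=\mathbf w-\frac14(I-\Pi)\mathbf x$. Then $x^i=J_i(x^i-G_ix^i+b^i)$, so $\|x^i-J_i(x^i-G_ix^i)\|\le\|b^i\|$. Thus $\mathcal R(\bar x)\le\|\mathbf b\|+2\|(I-\Pi)\mathbf x\|$, and (1.2) completes the proof. □

Fix $\mathbf u\in H^\nu$ and an integer $q\ge16$. Put

$$\mu=4/q,\qquad \Lambda\mathbf x=\tfrac14(I-\Pi)\mathbf x+\mu(\mathbf x-\mathbf a).$$

The known mapping $\Lambda$ is monotone and $\frac12$-Lipschitz. Given *arbitrary* vectors $\mathbf g_k,\mathbf p_k,\mathbf h_k$ for $1\le k\le q$, set $\mathbf p_0=\mathbf u$, $\mathbf w_0=0$ and

$$\begin{cases}\mathbf y_k=\frac1k\mathbf u+\frac{k-1}k(\mathbf p_{k-1}-\mathbf w_{k-1}),\\[2pt] \mathbf z_k=\frac1k\mathbf u+\frac{k-1}k\mathbf p_{k-1}-\mathbf g_k-\Lambda\mathbf y_k,\\[2pt] \mathbf b_k=\mathbf h_k+\mathbf z_k-\mathbf p_k,\qquad \mathbf w_k=\mathbf b_k+\Lambda\mathbf p_k.\end{cases}\tag{1.3}$$

The *correct values* are

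$$g_k^i=G_i(\mathrm{Proj}_Cy_k^i),\qquad (p_k^i,h_k^i)=(J_iz_k^i,\,G_iJ_iz_k^i).\tag{1.4}$$

Consider the tests

- **(T1)** $\|h_k^i-g_k^i\|\le\frac12\|p_k^i-y_k^i\|$;
- **(T2)** $\langle b_k^i-b_{k-1}^i,\,p_k^i-p_{k-1}^i\rangle\ge0$, for $k\ge2$.

Test (T1) holds whenever $g_k^i$ and $(p_k^i,h_k^i)$ are correct, since then $p_k^i\in C$. If $(p_k^i,h_k^i)$ is correct, then $b_k^i\in(G_i+M_i)p_k^i$. So (T2) holds whenever the pairs with indices $k-1$ and $k$ are correct. Both statements are true however wrong the other values are.

The potential in the next proof is that of [5, 6].

**Lemma 1.2** *Assume* (H). *Suppose that all tests hold and that $(\mathbf p_q,\mathbf h_q)$ is correct. Put $e=\|\mathbf u-\mathbf x_\mu\|$. Then $\|\mathbf p_q-\mathbf x_\mu\|\le e/2$, and some $\mathbf w\in\mathbf T\mathbf p_q$ satisfies $\|\mathbf w\|\le\mu(D+e)$. Moreover,*

$$\mathcal R(\bar p_q)\le10(D+e)/\sqrt q.\tag{1.5}$$

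*Proof* Fix $k$ and put $\mathbf v=\frac1k\mathbf u+\frac{k-1}k\mathbf p_{k-1}-\mathbf p_k$. By (1.3),

$$\mathbf w_k-\mathbf v=\mathbf h_k-\mathbf g_k+\Lambda\mathbf p_k-\Lambda\mathbf y_k,\qquad \mathbf p_k-\mathbf y_k=\tfrac{k-1}k\mathbf w_{k-1}-\mathbf v.$$

Test (T1) gives $\|\mathbf w_k-\mathbf v\|\le\|\mathbf p_k-\mathbf y_k\|$, that is,

$$k^2\|\mathbf w_k\|^2-2k^2\langle\mathbf w_k,\mathbf v\rangle\le(k-1)^2\|\mathbf w_{k-1}\|^2-2k(k-1)\langle\mathbf w_{k-1},\mathbf v\rangle.\tag{1.6}$$

Test (T2) gives $k(k-1)\langle\mathbf w_k-\mathbf w_{k-1},\mathbf p_k-\mathbf p_{k-1}\rangle\ge0$, which is trivial for $k=1$. Substitute the identities

$$(k-1)(\mathbf p_k-\mathbf p_{k-1})=\mathbf u-\mathbf p_k-k\mathbf v,\qquad k(\mathbf p_k-\mathbf p_{k-1})=\mathbf u-\mathbf p_{k-1}-k\mathbf v$$

to obtain

$$k\langle\mathbf w_k,\mathbf p_k-\mathbf u\rangle+k^2\langle\mathbf w_k,\mathbf v\rangle\le(k-1)\langle\mathbf w_{k-1},\mathbf p_{k-1}-\mathbf u\rangle+k(k-1)\langle\mathbf w_{k-1},\mathbf v\rangle.\tag{1.7}$$

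Adding twice (1.7) to (1.6) shows that

$$V_k=k^2\|\mathbf w_k\|^2+2k\langle\mathbf w_k,\mathbf p_k-\mathbf u\rangle$$

is nonincreasing. Hence $V_q\le V_0=0$.

Correctness of the last pair gives $\mathbf w_q\in\mathbf T\mathbf p_q+\mu(\mathbf p_q-\mathbf a)$. Therefore $\langle\mathbf w_q,\mathbf p_q-\mathbf x_\mu\rangle\ge\mu\|\mathbf p_q-\mathbf x_\mu\|^2$, and

$$q\|\mathbf w_q\|^2\le2\langle\mathbf w_q,\mathbf u-\mathbf p_q\rangle\le2\langle\mathbf w_q,\mathbf u-\mathbf x_\mu\rangle.$$

It follows that $\|\mathbf w_q\|\le\mu e/2$ and $\|\mathbf p_q-\mathbf x_\mu\|\le e/2$. Take $\mathbf w=\mathbf w_q-\mu(\mathbf p_q-\mathbf a)$. Lemma 1.1(a) gives $\|\mathbf w\|\le\mu(D+e)$ and $\|\mathbf p_q-\mathbf x^*\|\le D+e$. Since $\mu\le\frac14$, Lemma 1.1(b) yields (1.5). □

The following procedure produces data satisfying these hypotheses.

**Procedure $\mathcal P(\mathbf u,q,K,N)$.** Keep a table with $2q$ rows and one column for each oracle. Row $2k-1$ holds answers for $\mathbf g_k$, and row $2k$ holds answers for $(\mathbf p_k,\mathbf h_k)$. A cell stores identical answers, and their common value is the *value* of the cell. The *quota* of a cell is $1$ in odd rows, $K$ in even rows other than the last, and $\infty$ in the last row. Start with an empty table in which row 1 is *active*, and repeat the following $N$ times.

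1. Pick a cell of the active row with the fewest answers. Send its oracle the query prescribed by (1.3) and (1.4), computed from the values in the earlier rows.
2. Look for a *conflicting* cell in the same column.
   - If the picked cell is nonempty, it conflicts when its value differs from the new answer.
   - If it is empty and lies in row $2k$, the cell in row $2k-1$ conflicts when (T1) fails for one of the oracle's problems. Otherwise the cell in row $2k-2$ conflicts when (T2) fails for one of them.
3. If there is no conflict, store the answer. If every cell of the active row now has its quota, the next row becomes active.
4. If there is a conflict, *cancel a pair*: discard the new answer and one answer from the conflicting cell. If this empties that cell, its row becomes active and all later rows are *erased*.

Return $\mathbf p_q$ if the last row has no empty cell, and $\mathbf u$ otherwise.

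**Lemma 1.3** *Assume* (H). *Suppose that at most $f$ of the $N$ answers are faulty and*

$$N\ge2mKq+\Bigl(m+1+\frac{2m}K\Bigr)f.\tag{1.8}$$

*Then the final table has no empty cell, and its values satisfy the hypotheses of Lemma 1.2.*

*Proof* Rows before the active row have no empty cell, and rows after it are empty. A value changes only after its cell has been emptied, and then all later rows are erased. So every stored answer belongs to the current query of its cell, and the stored values satisfy all tests that apply to them. No cell exceeds its quota.

Two correct answers never conflict, so each cancelled pair contains a faulty answer. Let $P$ be the number of cancelled pairs and $W$ the number of erased answers. Then

$$N=2P+W+(\text{number of answers in the final table}).\tag{1.9}$$

Consider a cell holding $c$ answers. Suppose that $t$ answers have been cancelled from it since its row was last erased, or since the start if the row was never erased. During that time the cell never held more than $c+t$ answers. New answers go to a least filled cell, so

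$$\text{the other cells of that row hold at most }(m-1)(c+t+1)\text{ answers in total.}\tag{1.10}$$

We now charge erased answers to cancelled pairs. Answers are erased only when the picked cell is empty and lies in an even row $2k$. By (1.10), that row then holds at most $(m-1)(t+1)$ answers. Charge $m-1$ to each of the $t$ pairs cancelled from the picked cell. The rest is charged as follows.

- If the emptied cell lies in row $2k-1$, charge the remaining $m-1$ to the current pair. Its stored member comes from an odd row, so this pair receives no other charge.
- If the emptied cell lies in row $2k-2$, row $2k-1$ is erased as well, and at most $2m-1$ answers remain to be charged. The emptied cell held $K$ answers when its row last ceased to be active. Spread the charge equally over the $K$ pairs that have emptied it since.

Each pair receives at most one charge of $m-1$ and at most one charge of $(2m-1)/K$.

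Suppose that some cell of the last row ends up empty or with an incorrect value. Define $c$ and $t$ for this cell as above. Its $c$ answers are all faulty, so $P+c\le f$. The $t$ pairs cancelled from it have not received a charge of $m-1$, so

$$W+(m-1)t\le(m-1+2m/K)P.$$

By (1.10), the last row holds at most $mc+(m-1)(t+1)$ answers. The other rows hold at most $mq+mK(q-1)$. Now (1.9) gives

$$N\le(m+1+2m/K)P+mc+mq+mK(q-1)+m-1<(m+1+2m/K)f+2mKq,$$

contrary to (1.8). Hence every cell of the last row has the correct value, and all earlier cells are nonempty. □

## 2 Main results

**Theorem 2.1** *Let $S:C\to C$ be a Lipschitz pseudocontraction, let $A,B:C\to H$ be monotone and Lipschitz, and let $M$ be maximal monotone with $D(M)\subset C$. Assume that*

$$\mathcal F=F(S)\cap\mathrm{VI}(C,A)\cap(B+M)^{-1}(0)\ne\emptyset,$$

*and let the problems* (1.1) *be divided among $m$ oracles. Take $x_1\in C$ and integers $4\le K_1\le K_2\le\cdots$, and generate $\{x_n\}$ by*

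$$\begin{cases}q_1=16,\quad q_{j+1}=2K_{j+1}q_j,\quad N_j=2mK_j^2q_j,\quad n_j=N_1+\dots+N_j,\\ \mathbf u_0=(x_1,x_1,x_1),\quad \mathbf u_j=\mathcal P(\mathbf u_{j-1},q_j,K_j,N_j),\\ x_n=\mathrm{Proj}_C\,\bar u_j\quad\text{for }n_j\le n<n_{j+1},\end{cases}\tag{2.1}$$

*where $n_0=0$. Thus $x_n$ uses at most $n$ queries. Write $K(n)=K_{j+1}$ for $n_j\le n<n_{j+1}$. Suppose that*

$$(m+1)\,\varphi(n_j)\le(1-4/K_j)\,n_j\tag{2.2}$$

*for all sufficiently large $j$. Then $\{x_n\}$ converges strongly to $\mathrm{Proj}_{\mathcal F}x_1$, and $\mathcal R(x_n)=o\bigl(\sqrt{K(n)^3/n}\bigr)$. If* (2.2) *holds for every $j$, then*

$$\mathcal R(x_n)\le85\,\|x_1-\mathrm{Proj}_{\mathcal F}x_1\|\sqrt{\frac{mK(n)^3}{n}},\qquad n\ge1.\tag{2.3}$$

*Proof* First, we show that (2.2) implies (1.8) for the $j$th run of $\mathcal P$. Since $N_j\ge2K_jN_{j-1}$, we have $n_{j-1}\le2N_{j-1}\le N_j/K_j$ for $j\ge2$. Hence $n_j\le(1+1/K_j)N_j$ for all $j$. The run contains at most $f=\varphi(n_j)$ faulty answers. With $K=K_j$, we get

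$$2mKq_j+\Bigl(m+1+\frac{2m}K\Bigr)f\le\Bigl[\frac1K+\Bigl(1+\frac2K\Bigr)\Bigl(1-\frac4K\Bigr)\Bigl(1+\frac1K\Bigr)\Bigr]N_j\le N_j.$$

So Lemmas 1.2 and 1.3 apply to every run for which (2.2) holds. For such a run, $\bar u_j\in C$.

Next, we prove strong convergence. Put $\mu_j=4/q_j$ and $e_j=\|\mathbf u_{j-1}-\mathbf x_{\mu_j}\|$. For all large $j$,

$$\|\mathbf u_j-\mathbf x_{\mu_j}\|\le\tfrac12e_j,\qquad e_{j+1}\le\tfrac12e_j+\|\mathbf x_{\mu_j}-\mathbf x_{\mu_{j+1}}\|.\tag{2.4}$$

The last term tends to zero by Lemma 1.1(a). Therefore $e_j\to0$, whatever the earlier runs returned. It follows that $\mathbf u_j\to\mathbf x^*$ and $x_n\to x^*$.

Finally, we estimate the residual. For $j\ge1$ and $n_j\le n<n_{j+1}$,

$$n<2N_{j+1}=8mK(n)^3q_j.\tag{2.5}$$

For large $j$, Lemmas 1.1(b) and 1.2 give

$$\mathcal R(x_n)\le\mu_j(D+e_j)+\tfrac92\sqrt{\mu_j(D+e_j)\,\|\mathbf u_j-\mathbf x^*\|}=o(q_j^{-1/2}).$$

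Together with (2.5), this is the asymptotic assertion.

If (2.2) holds for every $j$, so does (2.4). By Lemma 1.1(a), $e_1\le D$ and $\|\mathbf x_{\mu_j}-\mathbf x_{\mu_{j+1}}\|\le D$. Hence $e_j\le2D$ for all $j$, and (1.5) and (2.5) give (2.3) for $n\ge n_1$. For $n<n_1=32mK_1^2$, it follows from $\mathcal R(x_n)=\mathcal R(x_1)\le2D$. □

The method does not use $D$, and $C$ may be unbounded. Choosing $K_j$ gives the following statement.

**Corollary 2.2** *Let the mappings be as in Theorem 2.1. Suppose that $\limsup_n\varphi(n)/n\le\rho$, where $\rho<1/2$ for joint queries and $\rho<1/4$ for separate queries.*

(a) *If $K_j\equiv K>4/(1-(m+1)\rho)$, then $x_n\to\mathrm{Proj}_{\mathcal F}x_1$ strongly and $\mathcal R(x_n)=o(n^{-1/2})$.*

(b) *If $K_j\to\infty$, however slowly, then $x_n\to\mathrm{Proj}_{\mathcal F}x_1$ strongly and $\mathcal R(x_n)=o(K(n)^{3/2}n^{-1/2})$. This choice needs no knowledge of $\rho$.*

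If only the total number of faults is bounded, one run suffices.

**Theorem 2.3** *Let the mappings be as in Theorem 2.1, and let $f\ge0$ and $q\ge16$ be integers. Put*

$$K=\max\{1,\lceil\sqrt{f/q}\,\rceil\},\qquad N=\bigl\lceil(m+1)f+4m\sqrt{fq}+2mq\bigr\rceil.$$

*If at most $f$ answers are faulty, then $\mathbf p=\mathcal P(\mathbf a,q,K,N)$ satisfies $\mathcal R(\bar p)\le20D/\sqrt q$.*

*Proof* We have $Kq\le\sqrt{fq}+q$ and $f/K\le\sqrt{fq}$, so (1.8) holds. Apply (1.5) with $e\le D$. □

The next theorem shows how far these results can be improved. Its examples satisfy the stronger hypotheses of [1]. The proofs use the resisting oracle technique of [19]. Part (c) involves no faults and is included to calibrate the rate.

**Theorem 2.4** *Fix a deterministic method, and let $C=H$, $M=0$, $x_1=0$ and $r=1/4$. Each assertion below holds for some nonexpansive $S$ and inverse-strongly monotone $A,B$ with $\mathcal F\ne\emptyset$. In* (a) *and* (b), *$H=\mathbb R^3$. In* (c) *and* (d), *$H$ is infinite-dimensional and the problem may depend on $n$.*

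(a) *There are answers with $\varphi(n)\le\lceil n/2\rceil$ for all $n$ for which the outputs do not converge to a point of $\mathcal F$.*

(b) *If the method uses at most $(m+1)f$ queries, then $f$ faults can force its output to satisfy $\mathcal R\ge D/21$.*

(c) *Without faults, the output after $n$ queries satisfies $\mathcal R\ge D/(12\sqrt{n+1})$.*

(d) *For separate queries and $\rho>1/3$, there are answers with $\varphi(n')\le\rho n'$ for all $n'\le n$ for which the output after $n$ queries satisfies $\mathcal R\ge c_\rho D/\log^2(n+1)$. Here $c_\rho>0$ depends only on $\rho$.*

*Proof* We specify the $G_i$ and take $S=I-4G_1$, $A=4G_2$, $B=4G_3$. Then $\mathcal R(x)=\frac13\sum_i\|G_ix\|$. In this proof the $e_l$ denote orthonormal vectors.

For $\sigma\in\{-1,1\}^3$, let problem $\sigma$ be given by $G_ix=\frac14(\langle x,e_i\rangle-\sigma_i)e_i$. Here $\mathcal F=\{\sigma\}$ and $D=\sqrt3$.

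(a) Answer alternately according to two different problems $\sigma$ and $\sigma'$. The answers are admissible for both, and the outputs cannot converge to both solutions.

(b) Answer the first $mf$ queries according to $\sigma=(1,1,1)$. Some oracle receives at most $f$ of them. Obtain $\sigma'$ by changing the sign in one problem of that oracle, and answer the remaining queries according to $\sigma'$. At most $f$ answers are faulty for $\sigma$, and at most $f$ for $\sigma'$. For one of the two problems, the output has $\mathcal R\ge1/12>D/21$.

(c) Treat the output as query $n+1$. Once query $k$ has been submitted, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points submitted so far. With $e_{n+2}=e_1$, put

$$Sx=x+\sum_{k=1}^{n+1}\langle x,e_k\rangle(e_{k+1}-e_k),\qquad Ax=(\langle x,e_1\rangle-1)e_1,\qquad B=0.$$

The mapping $S$ is orthogonal. The answer to query $k\le n$ involves only $e_1,\dots,e_k$, so the construction is consistent. The nearest solution is $e_1+\dots+e_{n+1}$, so $D=\sqrt{n+1}$. The output $x$ is orthogonal to $e_{n+1}$, whence $\langle x-Sx,e_1\rangle=\langle x,e_1\rangle$. Thus $12\mathcal R(x)=\|x-Sx\|+\|Ax\|\ge1$.

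(d) Put $\theta=\rho-\frac13$, $t_0=0$ and $t_l=t_{l-1}+\max\{1,\lfloor\theta t_{l-1}\rfloor\}$. Divide the $n$ queries into the windows $(t_{l-1},t_l]$, truncating the last one. Their number $k$ is at most a constant, depending on $\rho$, times $\log(n+1)$. Define

$$Q_0x=(\langle x,e_1\rangle-1)e_1,\qquad Q_lx=\langle x,e_l-e_{l+1}\rangle(e_l-e_{l+1})\quad(1\le l\le k).$$

Each $Q_l$ will be assigned to one oracle, and $G_i$ is $\frac18$ times the sum of the terms assigned to oracle $i$. The linear part of each $G_i$ is then positive semidefinite with norm at most $\frac12$, so the mappings are admissible.

Fix $e_1$ and assign $Q_0$ to oracle 1. In window $l$, answer using only $Q_0,\dots,Q_{l-1}$. At the end of the window, choose $e_{l+1}$ orthogonal to $e_1,\dots,e_l$, to all points submitted so far and, if $l=k$, to the output. Assign $Q_l$ to an oracle that was queried least often in window $l$.

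The term $Q_l$ vanishes at all points submitted before window $l$. So the only faulty answers in window $l$ are those of the oracle that receives $Q_l$. They form at most a third of the window, and there are none if the window has length one. For $n'$ in window $l$, this gives $\varphi(n')\le t_{l-1}/3+\theta t_{l-1}\le\rho n'$.

The nearest solution is $e_1+\dots+e_{k+1}$, so $D=\sqrt{k+1}$. With $v=\sum_{l=1}^{k+1}le_l$, the output $x$ satisfies

$$8\Bigl\langle\sum_iG_ix,\,v\Bigr\rangle=\langle x,e_{k+1}\rangle-1=-1.$$

Since $\|v\|\le(k+1)^{3/2}$, we obtain $\mathcal R(x)\ge D/(24(k+1)^2)$. □

For joint queries, the threshold $1/2$ and the order $n^{-1/2}$ in (2.3) are therefore both optimal. The coefficient $m+1$ in Theorem 2.3 is optimal for both kinds of query. For separate queries, the critical fault density for a polynomial rate lies between $1/4$ and $1/3$. We have not determined its exact value.

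The proof of Theorem 2.1 used only (H), so the theorem holds for any number $\nu$ of inclusions. For one inclusion the rate improves.

**Corollary 2.5** *Assume* (H) *with $\nu=m=1$, and let $K_j\equiv K\ge4$. If* (2.2) *holds for all large $j$, then $x_n\to\mathrm{Proj}_{\mathcal F}x_1$ strongly. Moreover, for large $n$ there are $w_n\in(G_1+M_1)x_n$ with $\mathcal R(x_n)\le\|w_n\|=O(1/n)$.*

*Proof* Here $\Pi=I$. Lemma 1.2 gives $\|w_n\|\le4(D+e_j)/q_j$. Now use $e_j\to0$, (2.5) and Lemma 1.1(b). □

## 3 Applications

We begin with convex minimization from unreliable proximal steps.

**Theorem 3.1** *Let $\psi:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. Apply* (2.1) *with $\nu=m=1$, $C=H$, $G_1=0$ and $M_1=\partial\psi$. If $\limsup_n\varphi(n)/n\le\rho<1/2$ and $K_j\equiv K>4/(1-2\rho)$, then $\{x_n\}$ converges strongly to the minimizer nearest to $x_1$, and $\psi(x_n)-\min\psi=o(1/n)$.*

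*Proof* The operator $\partial\psi$ is maximal monotone [18], so Corollary 2.5 applies. For large $n$, we have $\psi(x_n)-\min\psi\le\|w_n\|\,\|x_n-x^*\|=o(1/n)$. □

Next, we consider common fixed points of two mappings.

**Theorem 3.2** *Let $S_1,S_2:C\to C$ be nonexpansive with a common fixed point. Apply* (2.1) *with $\nu=2$, $G_i=\frac14(I-S_i)$ and $M_i=N_C$. Suppose that $\limsup_n\varphi(n)/n\le\rho$, where $\rho<1/2$ if the mappings are queried jointly ($m=1$) and $\rho<1/3$ if they are queried separately ($m=2$). If $K_j\equiv K>4/(1-(m+1)\rho)$, then $\{x_n\}$ converges strongly to $\mathrm{Proj}_{F(S_1)\cap F(S_2)}x_1$, and*

$$\|x_n-S_1x_n\|+\|x_n-S_2x_n\|=o(n^{-1/2}).$$

*Proof* Condition (H) holds, and the left-hand side equals $8\mathcal R(x_n)$. Apply Theorem 2.1 with $\nu=2$. □
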